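# Invariant Learning without Domain Information under Linear Scrambling: A Computational Threshold at One Independent Variable per Spurious Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning usually relies on environment labels or auxiliary variables. TIVA (Tan et al., 2023) replaces them with features that are independent of the label, but its guarantee covers only the selection of coordinates. We locate the computational threshold for this replacement when the features are mixed by an unknown invertible linear map. The deciding quantity is $\alpha$, the number of label-independent variables per spurious feature, counted through the class covariances as in Hall's marriage condition.

Suppose that $\alpha>1$ and that the class covariances of the invariant features vary nondegenerately. Then a matrix iteration recovers the invariant features from one labelled sample at rate $n^{-1/2}$, for otherwise arbitrary mechanisms with bounded fourth moments. Its cost is polynomial in the problem size, the moment bound, $1/(\alpha-1)$ and a condition number.

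For $\alpha<1$, even $\alpha=1-d^{-0.99}$ in dimension $d$, no polynomial-time learner guarantees 1% out-of-distribution accuracy unless NP = RP. The hard models are Gaussian, with polynomially many classes and polynomial condition number. Their invariant classifier is 99% accurate, polynomially many samples identify it, and domain information makes it easy to compute. The boundary case $\alpha=1$ remains open.

## 1. Introduction

A predictor trained by empirical risk minimization uses every correlation in its training data, including those that disappear under distribution shift. Invariant learning tries to keep the causes $X_v$ of the label $Y$ and to discard the spurious features $X_s$ (Arjovsky et al., 2019). Most of its guarantees need domain information, which is often unavailable.

Can the features supply that information themselves? Lin et al. (2022) showed that they cannot in general, and that suitable auxiliary variables suffice. Tan et al. (2023) then observed that auxiliary variables $X_z$ may already be among the features, where they can be recognized by their independence of $Y$. Their analysis assumes that the learner sees $[X_v,X_s,X_z]$ unscrambled. For scrambled features they propose adversarial training, without a guarantee. The learner must then search over representations, and it is unclear whether any efficient search can succeed.

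We address this question for linear scrambling. The differences between class covariance matrices map the directions of $X_z$ into the directions of $X_s$. If the independent variables outnumber the spurious features in every part of the model, these matrices shrink a subspace. Such a subspace can be found efficiently, like an obstruction to a bipartite matching. If they are slightly outnumbered, the search contains the maximum independent set problem.

Our contributions are the following.

- **Above the threshold.** Under a covariance nondegeneracy condition, we recover $X_v$ without domain information, at a cost polynomial in the problem parameters and a condition number (Theorem 1). The hypotheses hold for almost all covariances when there are at least three classes and $\dim X_z>\dim X_s$ (Corollary 2).
- **Below the threshold.** Unless NP = RP, no efficient learner guarantees any fixed positive accuracy under shift on Gaussian models with polynomially many classes (Theorem 2).
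- **The obstacle is computational.** At every $\alpha>0$, polynomially many samples suffice if $X_z$ is robustly the largest subspace with label-independent covariance. Polynomial time suffices if $X_z$ is revealed (Proposition 2).

Section 2 reviews earlier work. Section 3 gives the model, results and algorithm, Section 4 gives examples, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Related Work

Under linear scrambling, invariant features can be recovered from labelled environments (Arjovsky et al., 2019; Rosenfeld et al., 2021; Chen et al., 2022; Wang et al., 2022) or auxiliary variables (Lin et al., 2022). Environment inference instead relies on an inductive bias (Creager et al., 2021). Welch et al. (2024) recover causal layers from one linearly mixed distribution, assuming nonlinear mechanisms with additive Gaussian noise. Gu et al. (2025) prove NP-hardness of invariant variable selection, and Zhou et al. (2026) study the learnability of invariant subspaces. Both assume that environments are given.

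Finding a subspace on which several distributions agree is the goal of stationary subspace analysis (von Bünau et al., 2009). Király et al. (2012) solve it algebraically for generic inputs, using a number of distributions that is in general quadratic in the dimension. The same algebraic problem underlies Oil and Vinegar signatures. There, the balanced case was broken by Kipnis and Shamir (1998), while the unbalanced case is believed to be hard (Kipnis et al., 1999). This contrast suggests our threshold.

Our iteration is a regularized form of operator scaling (Gurvits, 2004; Garg et al., 2020). Shrunk subspaces of exactly given matrices can be found in polynomial time (Ivanyos et al., 2018), including by a related scaling iteration (Franks et al., 2023). A learner only has noisy matrices, which typically shrink no subspace. Our analysis handles that noise. The qualitative part of Proposition 1 is a form of the known scaling theorems.

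The lower bound uses the correspondence between independent sets and isotropic subspaces (Bei et al., 2021). It also uses prefix pruning in the style of Ogiwara and Watanabe (1991).

## 3. Method

### 3.1. Preliminaries

The label takes values in $\{1,\dots,k\}$. The latent features have dimensions $d_v,d_s,d_z\ge1$, with sum $d$. We observe

$$X=\Gamma\,[X_v;X_s;X_z],\qquad X_z\perp (X_v,Y),\tag{1}$$

where $\Gamma$ is an unknown invertible matrix. The label is generated from $X_v$ and noise. The features $X_s$ are an arbitrary function of $(X_v,Y,X_z)$ and noise. The independence in (1) follows from $X_z\perp Y$ under TIVA's Markov and faithfulness assumptions.

The learner receives $2n$ independent samples of $X$ from each class. By *domain information* we mean that every sample also carries its value of $X_z$.

Let $\Sigma=\frac1k\sum_y\operatorname{Cov}(X\mid y)$ be positive definite. Put $\tilde X=\Sigma^{-1/2}X$ and $\Sigma_y=\operatorname{Cov}(\tilde X\mid y)$. Throughout, we assume that for every $y$,

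$$\mathbb E\big[\|\tilde X-\mathbb E[\tilde X\mid y]\|^4\,\big|\,y\big]\le K .$$

In particular $K\ge d^2$.

Let $\mathcal V$ consist of the vectors $b$ for which $b^\top\tilde X$ is a linear function of $X_v$ alone, and define $\mathcal Z$ likewise from $X_z$. These subspaces are orthogonal by (1). Put $\mathcal N=\mathcal V\oplus\mathcal Z$ and $\mathcal S=\mathcal N^\perp$.

We write $\Pi_E$ for the orthogonal projector onto $E$, and $[G]_E$ for the compression of a matrix $G$ to $E$. Operators on a subspace are extended by zero when needed, and unmarked matrix norms are operator norms. The error of a linear feature extractor is

$$\operatorname{err}(\Phi)=\min_{R\text{ orthogonal}}\|\Phi\Sigma^{1/2}-R\,\Pi_{\mathcal V}\|.$$

If this is at most $\varepsilon$, then at every input $x$, in any test environment, $\Phi x$ is within $\varepsilon\|\Sigma^{-1/2}x\|$ of a fixed rotation of the whitened invariant features.

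### 3.2. Separating the Features by Their Covariance Contrasts

Define the contrasts $M_y=(\Sigma_y-I)/\sqrt k$. They satisfy $\sum_y\|M_y\|_F^2\le K$.

**Lemma 1.** *For every $y$, $M_y\mathcal Z\subseteq\mathcal S$. Equivalently, $M_y\mathcal N\subseteq\mathcal Z^\perp$.*

*Proof.* For $a\in\mathcal Z$ and $b\in\mathcal N$, (1) shows that $a^\top\Sigma_yb$ does not depend on $y$. It therefore equals its average $a^\top b$. ∎

Two blocks of $M_y$ matter:

$$A_y=[M_y]_{\mathcal V},\qquad B_y=\Pi_{\mathcal Z}M_y|_{\mathcal S}:\mathcal S\to\mathcal Z .$$

The first records how the covariance of the invariant features changes with the class. The second records how the class changes the covariance between spurious features and independent variables.

Put $\mathcal T(G)=\sum_yM_yGM_y$, and let $\hat{\mathcal T}$ be the same map built from estimates $\hat M_y$. We use the iteration

$$G_0=I,\qquad H_t=\big(\eta I+\hat{\mathcal T}(G_t)\big)^{-1},\qquad G_{t+1}=\big(I+\theta\,\hat{\mathcal T}(H_t)\big)^{-1}.\tag{2}$$

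The parameter $\theta$ is the number of independent variables that we demand per spurious feature. We will show that $G_t$ concentrates on $\mathcal Z$, and that $\eta H_t$ concentrates on $\mathcal N$.

### 3.3. Theoretical Analysis

#### 3.3.1. How Should Independent Variables Be Counted?

Comparing $d_z$ with $d_s$ is not enough, since pure noise would inflate $d_z$. For a tuple $B$ of linear maps $B_y:F\to E$, define its *Hall ratio*

$$h(B)=\min_{0\ne U\subseteq F}\frac{\dim\sum_yB_yU}{\dim U}.$$

Thus $h(B)\ge\alpha$ says that every $j$ spurious directions interact with at least $\alpha j$ independent variables. The following quantitative version has condition number $1/\gamma$.

**Definition 1.** For $0<\gamma\le1$, the tuple $B$ is *$(\alpha,\gamma)$-expanding* if there are symmetric $P$ on $E$ and $Q$ on $F$, with eigenvalues in $[\gamma,1/\gamma]$, such that

$$\sum_yB_y^\top PB_y\succeq\alpha Q^{-1},\qquad \sum_yB_yQB_y^\top\preceq P^{-1}.$$

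The learner does not know $P$ or $Q$.

**Proposition 1.** *Let $\dim E,\dim F\le d$ and $\sum_y\|B_y\|_F^2\le K$, with $K\ge1$.*

*(a) If $B$ is $(\alpha,\gamma)$-expanding, then $h(B)\ge\alpha$.*

*(b) Let $\frac12\le\alpha<\alpha_0\le2$ and $h(B)\ge\alpha_0$. Then $B$ is at some Frobenius distance $\mu>0$ from the tuples with Hall ratio below $\alpha_0$. Moreover, $B$ is $(\alpha,\gamma)$-expanding with $1/\gamma=1+2KL^{2j}$, where*

$$r=(\alpha_0/\alpha)^{1/3},\qquad L=\frac{2d}{\mu^2}+\frac{2(d+K)}{r-1},\qquad j=1+\Big\lfloor\frac{\log d}{\log r}\Big\rfloor .$$

**Condition 1** (Relevance). The tuple $(B_y)$ is $(\alpha,\gamma)$-expanding.

**Condition 2** (Nondegeneracy). The tuple $(A_y)$ is $(\beta,\gamma)$-expanding.

If some linear combination of the $A_y$ is invertible, then $h(A)=1$. Condition 2 then holds for every $\beta<1$, with a suitable $\gamma$.

For a subspace $O$, let $\ell(O)^2=\sum_y\|\Pi_OM_y\Pi_O\|_F^2$. This vanishes if the features in $O$ are jointly independent of $Y$.

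**Condition 3** (Maximality). Every subspace $O$ with $\dim O\ge d_z$ satisfies $\ell(O)\ge\gamma\|\Pi_O-\Pi_{\mathcal Z}\|^2$.

Condition 3 makes $\mathcal Z$ the unique largest subspace with label-independent covariance. Our efficient algorithm does not need it. It ensures that the hard instances are identifiable.

#### 3.3.2. Is Domain Information Needed Statistically?

**Proposition 2.** *Assume Condition 1 with any $\alpha>0$. In either case below, $n=\operatorname{poly}(K,1/\alpha,1/\gamma,1/\varepsilon,1/\delta)$ suffices to achieve $\operatorname{err}\le\varepsilon$ with probability at least $1-\delta$.*

*(a) Condition 3 holds, and computation is unrestricted.*

*(b) Domain information is supplied. In this case the learner also runs in polynomial time.*

#### 3.3.3. When Is Domain Information Needed Computationally?

**Theorem 1** (Above the threshold). *Assume Conditions 1 and 2, with $1<\alpha\le2$ and $1/\alpha<\beta\le1$. Put $\Delta=\alpha\beta-1$. There is an absolute constant $C$ such that, for $\varepsilon,\delta\in(0,1)$ and*

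$$n\ge\frac{C\,K^6}{\gamma^{12}\Delta^{11}\,\delta\,\varepsilon^2},$$

*Algorithm 1 returns $\Phi$ with $\operatorname{err}(\Phi)\le\varepsilon$, with probability at least $1-\delta$. It uses $O(knd^2+kd^3\Delta^{-1}\log n)$ arithmetic operations, counting a symmetric eigendecomposition as $O(d^3)$.*

The bound does not depend on $\Gamma$. The algorithm is not told $d_v,d_s,d_z$ or $\gamma$.

**Corollary 1.** *Let $1<\alpha_0\le2$, and run Algorithm 1 with $\alpha=\alpha_0^{2/3}$ and $\beta=\alpha_0^{-1/3}$.*

*(a) If $h(B)>1$ and $h(A)=1$, take $\alpha_0=1+1/d$. For a fixed distribution and fixed $\delta$, the error is $O(n^{-1/2})$ with probability at least $1-\delta$.*

*(b) Fix $\alpha_0$ and let $0<\mu\le1$. Suppose that $B$ is $\mu$-far from having Hall ratio below $\alpha_0$, and $A$ is $\mu$-far from having Hall ratio below $1$. Then $n=(dK/\mu)^{O(\log d)}/(\delta\varepsilon^2)$ suffices.*

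*Proof.* Apply Proposition 1(b) to both tuples, and then Theorem 1. For (a), note that $h(B)>1$ implies $h(B)\ge1+1/d_s$. ∎

Call an intervention *decorrelating* if it changes only the mechanism of $X_s$, and makes $X_s$ independent of $(X_v,Y,X_z)$.

**Theorem 2** (Below the threshold). *Fix $\varepsilon>0$ and $0<c<1$. Consider models (1) with Gaussian classes, $k,K=O(d^2)$ and $d_v=1$, in which a classifier using only $X_v$ has accuracy at least $0.99$. Suppose that Conditions 1–3 hold with $\beta=1$ and $\gamma=\Omega(d^{-2})$. Restrict further to either of the following families:*

*(a) $\alpha=1-d^{-c}$;*

*(b) $d_z=1$ and $\alpha=\Omega(d^{-3})$.*

*Unless NP = RP, no randomized polynomial-time learner achieves either of the following on every model in the family:*

- *a polynomial-time classifier with expected accuracy at least $\varepsilon$ under every decorrelating intervention;*
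- *an extractor with $\operatorname{err}\le1/3$, with probability at least $2/3$.*

*This remains true if the learner is given $d_v,d_s,d_z$ and the exact class means and covariances.*

**Remark 1.** With $\beta=1$ and polynomial $K$ and $1/\gamma$, the same class of models is tractable at $\alpha=1+d^{-c}$ and hard at $\alpha=1-d^{-c}$. By Proposition 2, the hard side becomes tractable with domain information.

**Remark 2.** In family (b), Condition 3 implies that every label-independent linear feature is a multiple of $X_z$. This is the strongest linear analogue of TIVA's faithfulness assumption, and it does not remove the hardness.

### 3.4. Algorithm

**Algorithm 1.** *Input:* the samples and $\alpha,\beta,K,\delta$.

1. Split the samples of class $y$ into $n$ pairs $(x,x')$. Let $\hat C_y$ be the average of $\frac12(x-x')(x-x')^\top$, and let $\hat\Sigma=\frac1k\sum_y\hat C_y$.
2. Set $\hat M_y=(\hat\Sigma^{-1/2}\hat C_y\hat\Sigma^{-1/2}-I)/\sqrt k$.
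3. Set
$$\rho=(\alpha\beta)^{1/10},\quad \theta=\sqrt{\alpha/\beta},\quad \eta=\frac{800K^2}{(\rho-1)n\delta},\quad T=1+\Big\lceil\frac{\log n}{\log\rho}\Big\rceil .$$
4. Run (2) to obtain $G_T$ and $H_T$.
5. Let $\hat{\mathcal Z}$ and $\hat{\mathcal N}$ be the spans of the eigenvectors of $G_T$ and $\eta H_T$, respectively, with eigenvalue above $\sqrt\eta$.
6. Return $\Phi=(\Pi_{\hat{\mathcal N}}-\Pi_{\hat{\mathcal Z}})\hat\Sigma^{-1/2}$.

## 4. Examples

### 4.1. Three Classes

Let $\phi_y=2\pi y/3$, and let $X_z=(Z_j,Z_j')_{j\le d_s}$ have identity covariance. Suppose that

$$X_{s,j}=m_j(Y)+Z_j\cos\phi_Y+Z'_j\sin\phi_Y+\epsilon_j,$$

with arbitrary $m_j$ and independent unit-variance noises. Then $\sum B_y^\top B_y=I/2$ and $\sum B_yB_y^\top=I/4$. Condition 1 holds with $\alpha=2$ and $\gamma=1/4$ in every dimension. The qualitative conditions are also generic.

**Corollary 2.** *Let $k\ge3$ and $d_z>d_s$. Then $h(A)=1$ and $h(B)>1$, unless the matrices $\operatorname{Cov}(X_v\mid y)$ and $\operatorname{Cov}(X_z,X_s\mid y)$ lie in a proper algebraic set.*

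*Proof.* Up to invertible changes of coordinates, the spans of $(A_y)$ and $(B_y)$ are spanned by differences of these latent matrices. A generic symmetric matrix is invertible, which gives $h(A)=1$.

Now consider pairs of complex $d_z\times d_s$ matrices that map some nonzero subspace into a common subspace of the same dimension. These pairs form an algebraic set, since Grassmannians are projective. The set omits the pair $f(t)\mapsto f(t)$, $f(t)\mapsto tf(t)$, acting on polynomials of degree below $d_s$. Indeed, no nonzero finite-dimensional space of polynomials is stable under multiplication by $t$. ∎

### 4.2. Two Classes

For $k=2$ we have $M_2=-M_1$, so $h(B)\le1$. Third moments can supply further contrasts.

Suppose that sixth moments are finite, $d_z>d_s$, $A_1$ is invertible and $B_1$ is injective. Solving $M_1x=0$ block by block gives $0\ne\ker M_1\subseteq\mathcal Z$. Put $u_j=\Pi_{\ker M_1}e_j$. Let $M'_j$ be the difference between the two classes of

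$$\mathbb E[(u_j^\top\bar X)\,\bar X\bar X^\top\mid y],\qquad \bar X=\tilde X-\mathbb E[\tilde X\mid y].$$

By (1), $M'_j\mathcal Z\subseteq\mathcal S$.

These matrices can be estimated to within $O_P(n^{-1/2})$, using the threshold $n^{-1/4}$ to estimate $\ker M_1$. Suppose that the enlarged tuple $(M_1,M'_1,\dots,M'_d)$ has $h(B)>1$. Then Proposition 1 and Lemma 2 below show that (2) is consistent, with the parameters of Corollary 1(a) and $\eta=n^{-1/2}$.

### 4.3. Invariant Features that Only Shift in Mean

Condition 2 fails if some invariant features have class-independent covariance with all of $X_v$. Lemma 1 remains true when these features are moved from $\mathcal V$ to $\mathcal Z$. If the new splitting satisfies Conditions 1 and 2 in the range of Theorem 1, Lemma 2 still recovers $\mathcal N$. The case $\mathcal V=0$ is allowed there. This is enough for prediction, because $P(Y\mid X_v,X_z)=P(Y\mid X_v)$.

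## 5. Conclusion and Discussion

For the models studied here, label-independent variables can efficiently replace domain information when there is more than one of them per spurious feature. With fewer than one, the information can remain in the data while being intractable to extract.

The results concern linear scrambling and relevance measured by moments, and we report no experiments. The lower bound is worst-case and uses a growing number of classes. The upper bound is polynomial in $1/\gamma$, but only quasi-polynomial in terms of the distance $\mu$ to a violation of Hall's condition.

Two questions remain open. The first is the case $\alpha=1$. The second arises because family (a) contains spurious features that are individually independent of $Y$, whereas family (b) has none but has small $\alpha$. We do not know whether hardness holds near $\alpha=1$ without such features.

## References

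M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

X. Bei, S. Chen, J. Guan, Y. Qiao, and X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. *SIAM J. Comput.*, 2021.

P. von Bünau, F. Meinecke, F. Király, and K.-R. Müller. Finding stationary subspaces in multivariate time series. *Phys. Rev. Lett.*, 2009.

Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, and A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS*, 2022.

E. Creager, J.-H. Jacobsen, and R. Zemel. Environment inference for invariant learning. *ICML*, 2021.

C. Franks, T. Soma, and M. Goemans. Shrunk subspaces via operator Sinkhorn iteration. *SODA*, 2023.

A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: Theory and applications. *Found. Comput. Math.*, 2020.

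Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.*, 2004.

G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Comput. Complexity*, 2018.

A. Kipnis, J. Patarin, and L. Goubin. Unbalanced Oil and Vinegar signature schemes. *EUROCRYPT*, 1999.

A. Kipnis and A. Shamir. Cryptanalysis of the Oil and Vinegar signature scheme. *CRYPTO*, 1998.

F. Király, P. von Bünau, F. Meinecke, D. Blythe, and K.-R. Müller. Algebraic geometric comparison of probability distributions. *JMLR*, 2012.

Y. Lin, S. Zhu, L. Tan, and P. Cui. ZIN: When and how to learn invariance without environment partition? *NeurIPS*, 2022.

M. Ogiwara and O. Watanabe. On polynomial-time bounded truth-table reducibility of NP sets to sparse sets. *SIAM J. Comput.*, 1991.

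E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

X. Tan, Y. Lin, S. Zhu, C. Qu, X. Qiu, Y. Xu, P. Cui, and Y. Qi. Provably invariant learning without domain information. *ICML*, 2023.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

H. Wang, H. Si, B. Li, and H. Zhao. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.

R. Welch, J. Zhang, and C. Uhler. Identifiability guarantees for causal disentanglement from purely observational data. *NeurIPS*, 2024.

Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A. Proof of Theorem 1

### A.1. The Iteration

Use $\rho$ and $\theta$ from Algorithm 1, and put

$$\kappa=1-\rho^{-1},\qquad \gamma'=\frac{\kappa^2\gamma^3}{18K},\qquad \Lambda=\frac3{\kappa\gamma'^2}.$$

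We have $\alpha/\theta=\theta\beta=\rho^5$ and $\theta\le2$. Concavity in $\Delta\in(0,1]$ gives $\kappa\ge\Delta/16$.

**Lemma 2.** *Let $\mathbb R^d=\mathcal V\oplus\mathcal S\oplus\mathcal Z$ be an orthogonal decomposition. Let $M_y$ be symmetric matrices with $M_y\mathcal Z\subseteq\mathcal S$ and $\sum\|M_y\|_F^2\le K$, where $K\ge1$. Assume Conditions 1 and 2 in the range of Theorem 1. Suppose that the $\hat M_y$ are symmetric, and that*

$$0<\eta<\Lambda^{-2},\qquad \nu^2:=\sum_y\|\hat M_y-M_y\|_F^2\le\frac{(\rho-1)\eta}8,\qquad \rho^{T-1}\ge\frac{4K}\eta .$$

*Then $\|\Pi_{\hat{\mathcal Z}}-\Pi_{\mathcal Z}\|$ and $\|\Pi_{\hat{\mathcal N}}-\Pi_{\mathcal N}\|$ are at most $\Lambda\sqrt\eta$.*

*Proof.* **Step 1: the noise is absorbed.** For symmetric $M,D$ and $G\succeq0$, Cauchy–Schwarz gives

$$(M+D)G(M+D)\preceq\rho MGM+\tfrac\rho{\rho-1}DGD .$$

Apply this in both directions between $M_y$ and $\hat M_y$. Since $\|G_t\|\le1$ and $\|H_t\|\le1/\eta$, we obtain

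$$\begin{aligned}\rho^{-1}\mathcal T(G_t)&\preceq H_t^{-1}\preceq2\eta I+\rho\,\mathcal T(G_t),\\ \theta\rho^{-1}\mathcal T(H_t)&\preceq G_{t+1}^{-1}\preceq2I+\theta\rho\,\mathcal T(H_t).\end{aligned}\tag{3}$$

**Step 2: comparison rules.** If $G\succ0$ on $\mathbb R^d$ and $P\succ0$ on a subspace $E$, then

$$G\succeq P\iff[G^{-1}]_E\preceq P^{-1}.\tag{4}$$

Indeed, both sides say that $\|G^{-1/2}P^{1/2}\|\le1$.

Next suppose that $M_yE\subseteq F$ for all $y$, and that $(\Pi_EM_y|_F)_y$ is expanding with ratio $a$ and weights $P,Q$. Definition 1 gives, for $u,v>0$,

$$G\succeq P/u\ \Rightarrow\ \mathcal T(G)\succeq(a/u)Q^{-1},\qquad [H]_F\preceq vQ\ \Rightarrow\ [\mathcal T(H)]_E\preceq vP^{-1}.\tag{5}$$

**Step 3: $G_t$ keeps $\mathcal Z$.** Take $(E,F)=(\mathcal Z,\mathcal S)$, with the weights $P,Q$ of Condition 1. Put $u=2/(\kappa\gamma)$. We claim that $G_t\succeq P/u$ for all $t$.

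This holds at $t=0$. If it holds at $t$, then (3)–(5) give successively

$$H_t^{-1}\succeq\frac\alpha{\rho u}Q^{-1},\qquad [H_t]_{\mathcal S}\preceq\frac{\rho u}\alpha Q,\qquad [G_{t+1}^{-1}]_{\mathcal Z}\preceq\Big(\frac2\gamma+\frac{\theta\rho^2}\alpha u\Big)P^{-1}\preceq uP^{-1}.$$

The last step uses $\theta\rho^2/\alpha=\rho^{-3}\le1-\kappa$. By (4), the claim holds at $t+1$. Since $u/\gamma\le\Lambda$ and $\rho\le\alpha$, for every $t$,

$$G_t\succeq\Pi_{\mathcal Z}/\Lambda,\qquad [\eta H_t]_{\mathcal S}\preceq\eta\Lambda I.\tag{6}$$

**Step 4: a second expanding tuple.** Take $(E,F)=(\mathcal V\oplus\mathcal Z,\ \mathcal V\oplus\mathcal S)$. By symmetry of $M_y$, we have $M_yE\subseteq F$. The corresponding blocks have the form

$$C_y=\begin{pmatrix}A_y&D_y\\0&B_y\end{pmatrix}.$$

Let $P_v,Q_v$ be the weights of Condition 2. Put $\zeta=\kappa/3$ and $\tau=\zeta^2\gamma^2/K$, and define

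$$P'=P_v\oplus\tau^{-1}P,\qquad Q''=Q_v\oplus\tau Q,\qquad \tilde C_y=P'^{1/2}C_yQ''^{1/2}.$$

The diagonal parts $\tilde C_y^0$ satisfy $\sum\tilde C_y^{0\top}\tilde C_y^0\succeq\beta I$ and $\sum\tilde C_y^0\tilde C_y^{0\top}\preceq I$. The squared norms of the off-diagonal parts sum to at most $\tau K/\gamma^2=\zeta^2$. The triangle inequality for stacked matrices gives

$$\sum\tilde C_y^\top\tilde C_y\succeq(\sqrt\beta-\zeta)^2I,\qquad \sum\tilde C_y\tilde C_y^\top\preceq(1+\zeta)^2I .$$

Since $\beta\ge1/2$, we have $(\sqrt\beta-\zeta)/(1+\zeta)\ge\sqrt\beta(1-3\zeta)=\sqrt\beta/\rho$. Hence $(C_y)$ is $(\beta\rho^{-2},\gamma')$-expanding, with weights $P'$ and $Q'=Q''/(1+\zeta)^2$.

**Step 5: $H_t$ grows on $\mathcal N$.** Suppose that $H_t\succeq P'/w_t$. Use (3)–(5) for this second tuple, noting that $\theta\beta\rho^{-2}=\rho^3$. We get

$$[G_{t+1}]_{\mathcal Z^\perp}\preceq\rho^{-2}w_tQ',\qquad H_{t+1}\succeq P'/w_{t+1},\qquad w_{t+1}=\frac{2\eta}{\gamma'}+\frac{w_t}\rho .$$

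Since $H_0^{-1}\preceq4KI$, we may start with $w_0=4K/\gamma'$. For $t\ge T-1$ it follows that $w_t\le3\eta/(\kappa\gamma')=\eta\Lambda\gamma'$. Therefore

$$\eta H_T\succeq\Pi_{\mathcal N}/\Lambda,\qquad [G_T]_{\mathcal Z^\perp}\preceq\eta\Lambda I.\tag{7}$$

**Step 6: rounding.** By (6) and (7), both $(G,E)=(G_T,\mathcal Z)$ and $(G,E)=(\eta H_T,\mathcal N)$ satisfy

$$G\succeq\Pi_E/\Lambda,\qquad [G]_{E^\perp}\preceq\eta\Lambda I.$$

By the min–max principle, $\dim E$ eigenvalues of $G$ are at least $1/\Lambda$, and the rest are at most $\eta\Lambda$. The threshold $\sqrt\eta$ lies strictly between these values.

The resulting eigenspace $\hat E$ has the same dimension as $E$, and $\Pi_{\hat E}\preceq\Lambda G$. Thus

$$\|\Pi_{\hat E}-\Pi_E\|^2=\|[\Pi_{\hat E}]_{E^\perp}\|\le\eta\Lambda^2. \qquad ∎$$

### A.2. Sampling

Whitening the samples by $\Sigma^{-1/2}$ before running the algorithm changes its extractor, as a function of the original input, only by an orthogonal transformation. We may therefore assume $\Sigma=I$.

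Put $\xi^2=\frac1k\sum_y\|\hat C_y-\Sigma_y\|_F^2$. Each $\hat C_y$ is an average of $n$ independent unbiased terms whose expected squared Frobenius norm is at most $4K$. By Markov's inequality, with probability at least $1-\delta$,

$$\xi\le2\sqrt{K/(n\delta)}.$$

For $n$ as in the theorem, $\xi\le1/2$. Then $\|\hat\Sigma^{-1/2}-I\|\le\xi$ and $\|\hat\Sigma^{-1/2}\|\le\sqrt2$. Since $\|\Sigma_y\|_F\le\sqrt K$,

$$\nu\le2\xi+(1+\sqrt2)\sqrt K\,\xi\le\nu_0:=\frac{10K}{\sqrt{n\delta}}.\tag{8}$$

The algorithm's parameters satisfy $\nu_0^2=(\rho-1)\eta/8$ and $4K/\eta\le n\le\rho^{T-1}$. Also,

$$\Lambda^2\eta=O\big(K^6\gamma^{-12}\Delta^{-11}/(n\delta)\big),$$

so a sufficiently large $C$ gives $\Lambda\sqrt\eta\le\varepsilon/3$. Lemma 2 now yields $\operatorname{err}(\Phi)\le2\Lambda\sqrt\eta+\xi\le\varepsilon$. Each of the $T=O(\Delta^{-1}\log n)$ rounds costs $O(kd^3)$ operations. ∎

## B. Proofs of Propositions 1 and 2

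### B.1. Proposition 1

For (a), put $\tilde B_y=P^{1/2}B_yQ^{1/2}$, which does not change the Hall ratio. If $U'=\sum_y\tilde B_yU$, then

$$\alpha\dim U\le\sum_y\|\Pi_{U'}\tilde B_y\Pi_U\|_F^2\le\dim U'.$$

For (b), the tuples with Hall ratio below $\alpha_0$ form a closed set, by compactness of Grassmannians. Hence $\mu>0$.

**Step 1: choose the weights.** Put $\eta=(1-1/r)L^{-2j}$. Brouwer's theorem on $\{0\preceq Q\preceq I/\eta\}$ gives a solution of

$$P^{-1}=I+\sum B_yQB_y^\top,\qquad Q^{-1}=\eta I+\frac1{r\alpha}\sum B_y^\top PB_y .$$

For $\tilde B_y=P^{1/2}B_yQ^{1/2}$, these equations read

$$\sum\tilde B_y\tilde B_y^\top=I-P,\qquad \sum\tilde B_y^\top\tilde B_y=r\alpha(I-\eta Q).\tag{9}$$

**Step 2: bound $Q$.** Let $U_t$ be the spectral subspace where $Q\ge t$, and let $U'_t$ be the one where $P\le L/t$. Then

$$\sum\|\Pi_{U_t'^\perp}B_y\Pi_{U_t}\|_F^2\le L^{-1}\sum\|\tilde B_y\|_F^2\le d/L<\mu^2 .$$

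Subtracting these blocks from $B$ produces a tuple that maps $U_t$ into $U'_t$. By the definition of $\mu$, we must have $\dim U'_t\ge\alpha_0\dim U_t$.

For $t\ge L^2$, the first identity in (9) gives

$$\sum\|\Pi_{U'_t}\tilde B_y\|_F^2\ge\dim U'_t-d/L .$$

Split this sum along $U_{t/L^2}$ and its orthogonal complement. The first part is at most $r\alpha\dim U_{t/L^2}$, by the second identity in (9). The second part is at most $(L/t)(t/L^2)K=K/L$. Thus

$$r\alpha\dim U_{t/L^2}\ge r^3\alpha\dim U_t-(d+K)/L.$$

By the choice of $L$, $(d+K)/L\le r^2\alpha(r-1)$. Hence $\dim U_{t/L^2}\ge r\dim U_t$ whenever $U_t\ne0$. Since $r^j>d$, applying this $j$ times shows that $U_{L^{2j}}=0$. So $\|Q\|<L^{2j}$.

**Step 3: conclude.** Now (9) gives $\sum\tilde B_y^\top\tilde B_y\succeq\alpha I$ and $\sum\tilde B_y\tilde B_y^\top\preceq I$. The fixed-point equations give

$$(1+KL^{2j})^{-1}I\preceq P\preceq I,\qquad (1+2K)^{-1}I\preceq Q\preceq L^{2j}I. \qquad ∎$$

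### B.2. Proposition 2

Work on the event (8). We first find a subspace $O$ with $\zeta:=\|\Pi_O-\Pi_{\mathcal Z}\|$ small.

In case (a), choose $O$ of largest dimension subject to $\hat\ell(O)\le\nu_0$, where $\hat\ell$ uses the $\hat M_y$. Since $\mathcal Z$ is feasible, $\dim O\ge d_z$. Also $\ell(O)\le2\nu_0$. Condition 3 gives $\zeta\le\sqrt{2\nu_0/\gamma}$.

In case (b), $X_z$ is an exact linear function of $X$, and the samples span $\mathbb R^d$. Solving a linear system gives $O=\hat\Sigma^{1/2}\mathcal Z$, with $\zeta=O(\xi)$.

By Condition 1, $\mathcal T(\Pi_{\mathcal Z})=\sum B_y^\top B_y$ has range $\mathcal S$, and its nonzero eigenvalues are at least $\alpha\gamma^2$. Moreover,

$$\|\hat{\mathcal T}(\Pi_O)-\mathcal T(\Pi_{\mathcal Z})\|\le e:=K\zeta+2\sqrt K\nu_0+\nu_0^2 .$$

When $e<\alpha\gamma^2/2$, threshold $\hat{\mathcal T}(\Pi_O)$ at $\alpha\gamma^2/2$. By the Davis–Kahan theorem, this gives $\hat{\mathcal S}$ with $\|\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S}\|\le2e/(\alpha\gamma^2)$. Return $(I-\Pi_O-\Pi_{\hat{\mathcal S}})\hat\Sigma^{-1/2}$. Its error is at most $\varepsilon$ for polynomially large $n$. ∎

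## C. Proof of Theorem 2

We use the following form of the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

Put $b=\lceil4/\varepsilon\rceil$. Consider such a formula, with $N$ variables, $N_c$ clauses and solution $x^*\in\{\pm1\}^N$. We may assume $N\ge(2b)^2$, since smaller formulas can be solved directly. Let $\mathcal L$ be a list of at most $2b$ distinct sign strings of equal length, one of which is a prefix $\sigma^*$ of $x^*$.

**Step 1: from matrices to a model.** From the formula and $\mathcal L$ alone, Steps 2 and 3 construct symmetric matrices $E_1,\dots,E_{k/2}$ of norm at most $1$, with $N\le k=O(d^2)$. There is a marked coordinate $r_\sigma$ for each $\sigma\in\mathcal L$.

Set $\mathcal V=\operatorname{span}(e_{r_{\sigma^*}})$. In each construction, $x^*$ determines a subspace $\mathcal Z$, orthogonal to all marked coordinates, such that

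$$E_j\mathcal Z\perp\mathcal V\oplus\mathcal Z\quad\text{for all }j.\tag{10}$$

Let $Y$ be uniform. For each $j$, create two Gaussian classes with covariances $I\pm E_j/2$. Class $y$ has mean $10y$ in every marked coordinate and mean zero elsewhere. Then

$$\Sigma=I,\qquad K=O(d^2),\qquad M_y=\pm\frac{E_j}{2\sqrt k},\qquad \ell(O)^2=\frac1{2k}\sum_j\|\Pi_OE_j\Pi_O\|_F^2 .$$

Take $X_v,X_s,X_z$ to be orthonormal coordinates on $\mathcal V,\mathcal S,\mathcal Z$. By (10) and Gaussianity, $X_z\perp(X_v,Y)$. The law factors as

$$p(x_v)\,p(y\mid x_v)\,p(x_z)\,p(x_s\mid x_v,y,x_z),$$

so it is a model of the form (1). The marked coordinate $r_{\sigma^*}$ has class variance at most $3/2$. Dividing it by $10$ and rounding predicts $Y$ with accuracy above $0.99$.

In both constructions, exactly one $E_j$ has a nonzero diagonal entry at $r_{\sigma^*}$, and that entry is $1$ or $1/4$. Condition 2 therefore holds with $\beta=1$ and $\gamma=1/(32k)$.

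**Step 2: family (a).** Build a graph as follows.

- Each variable has two blocks of $m$ vertices, one for each truth value. Join the two blocks completely.
- Each clause has a clique, with one vertex for each satisfying assignment of its at most three variables. Join that vertex to every vertex in the blocks that contradict it.
- Each $\sigma\in\mathcal L$ has a vertex $r_\sigma$ with a loop. Join it to every vertex in the blocks that contradict $\sigma$.

Let $J$ be the number of vertices outside the variable blocks, and take $m=\lceil(3NJ)^{1/(1-c)}\rceil$. Then $d=2Nm+J$ is polynomial in the formula size, and

$$\alpha':=\frac m{m+J}\ge1-\frac{3NJ}d\ge1-d^{-c}.$$

Use the matrix $e_ie_j^\top+e_je_i^\top$ for each edge $ij$, and $e_ie_i^\top$ for each loop.

An independent set contains at most $m$ vertices per variable, at most one per clause, and no looped vertex. It has size $Nm+N_c$ exactly when it describes a satisfying assignment. Thus there is a unique maximum independent set $Z$. Let $\mathcal Z$ be its coordinate subspace.

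The vertex $r_{\sigma^*}$ has no neighbour in $Z$, so (10) holds. Every other vertex outside $Z$ is adjacent to a whole variable block in $Z$.

*Condition 1.* Take $Q=(\alpha'/m)I$. Take $P$ diagonal, with entry $2k$ on the variable vertices of $Z$ and $k/2$ on its clause vertices. Both sums in Definition 1 are diagonal.

Each spurious vertex has at least $m$ variable neighbours in $Z$, so $\sum B_y^\top PB_y\succeq mI=\alpha'Q^{-1}$. Variable vertices have degree at most $m+J$, and clause vertices have degree at most $3m+6\le4m$. Hence $\sum B_yQB_y^\top\preceq P^{-1}$. The weights give $\gamma=\Omega(d^{-2})$.

*Condition 3.* Let $\dim O\ge d_z$, and put $p_i=\|\Pi_Oe_i\|^2$ and $t=\sqrt{2k}\,\ell(O)$. For all vectors $u,v$ we have $\|uv^\top+vu^\top\|_F^2\ge2\|u\|^2\|v\|^2$. Consequently $p_ip_j\le t^2$ on every edge and loop.

Suppose that $t<1/(2d)$. Then $Z'=\{i:p_i>1/(2d)\}$ is independent, and

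$$d_z\le\dim O=\sum_ip_i\le|Z'|+\tfrac12 .$$

So $Z'=Z$ and $\dim O=d_z$. Every vertex outside $Z$ has a loop or a neighbour in $Z$, and hence has $p_i\le t$. Therefore

$$\|\Pi_O-\Pi_{\mathcal Z}\|^2\le\sum_{i\notin Z}p_i\le dt .$$

If $t\ge1/(2d)$, the bound $2dt$ holds trivially. This proves Condition 3 with $\gamma=1/(2d\sqrt{2k})$.

**Step 3: family (b).** Use coordinates $x_0,x_1,\dots,x_N$, one coordinate $w$ per clause, and the marked coordinates. Repeat literals so that every clause has three.

For a literal, let $f=(x_0\mp x_i)/2$. On sign vectors with $x_0=1$, the sign is chosen so that $f$ indicates that the literal is false. Take the following quadratic forms:

- $x_i^2-x_0^2$ for every variable, and $w^2-x_0^2$ for every clause;
- $2f_1f_2-x_0(x_0+w)$ and $(x_0+w)f_3$ for every clause;
- $r_\sigma^2$, and $r_\sigma(x_i-\sigma_ix_0)$ for $1\le i\le|\sigma|$, for every $\sigma\in\mathcal L$.

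The absolute coefficients of each form sum to at most $4$. Let the $E_j$ be their symmetric matrices divided by $4$.

The common zeros form the line $\mathcal Z$ through $z^*=(1,x^*,w^*,0)$, where $w^*=2f_1f_2-1$ for each clause. Equation (10) holds because $\sigma^*$ is a prefix of $x^*$.

*Condition 1.* Let $s\in\mathcal S$, and put $t_i=z_i^*s_i$ on the unmarked coordinates. Since $\sum_it_i=0$, we have $\sum_i(t_i-t_0)^2\ge\sum_it_i^2$.

The first group of forms gives $z^{*\top}E_js=(t_i-t_0)/4$. For each $\sigma\ne\sigma^*$, some form in the last group gives $z^{*\top}E_js=\pm s_{r_\sigma}/4$. Since $\|z^*\|^2\le d$,

$$\sum B_y^\top B_y\succeq\frac{I}{32kd}.$$

Also $\sum B_yB_y^\top\le1$. So Condition 1 holds with identity weights and $\alpha=1/(32kd)$.

*Condition 3.* Let $a$ be a unit vector, and put $t=4\sqrt{2k}\,\ell(\operatorname{span}a)$. Every listed form has absolute value at most $t$ at $a$.

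Suppose that $t<1/(26d)$. Then $a_0^2\ge1/(2d)$, and we may assume $a_0>0$. The unmarked coordinates of $a/a_0$ are within $2dt$ of a sign vector.

At this sign vector, each clause form is an integer of absolute value at most $2dt+24dt<1$. It therefore vanishes, and the sign vector is the unmarked part of $z^*$. Every coordinate of $a-a_0z^*$ then has square at most $t$.

In all cases, it follows that $\operatorname{dist}(a,\mathcal Z)^2\le26dt$. This proves Condition 3 for lines, with $\gamma=1/(104d\sqrt{2k})$. Any larger subspace contains a line orthogonal to $\mathcal Z$, so the condition holds for it too.

**Step 4: a learner finds $x^*$.** We can compute the model's dimensions and class parameters, and sample from it, without knowing $x^*$. Samples are supplied to polynomially many bits. Their laws can be simulated with exponentially small error.

Run the supposed learner to obtain a classifier $F$, and generate a test point as follows.

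1. Draw independent uniform classes $y_\sigma$, one for each $\sigma\in\mathcal L$.
2. Draw coordinate $r_\sigma$ from its marginal law in class $y_\sigma$.
3. Draw all unmarked coordinates as independent standard Gaussians.

With label $y_{\sigma^*}$, this is exactly a decorrelating intervention in the true model. Let $a_\sigma=\Pr(F(X)=y_\sigma)$, including the learner's randomness. Then $a_{\sigma^*}\ge\varepsilon$.

The number of indices with $y_\sigma=F(X)$ is at most one plus the number of equal pairs among the $y_\sigma$. Hence

$$\sum_\sigma a_\sigma\le1+\binom{|\mathcal L|}2\Big/k\le2 .$$

By independent repetition, estimate every $a_\sigma$ to within $\varepsilon/4$, with total failure probability at most $1/(3N)$. Keep the strings whose estimate is at least $3\varepsilon/4$. This keeps $\sigma^*$. Every string kept has $a_\sigma\ge\varepsilon/2$, so at most $b$ remain.

Start with the empty string. In each round, extend every remaining string by both signs and prune as above. After $N$ rounds, $x^*$ is among at most $b$ candidates with probability at least $2/3$, and we check them directly. Thus NP = RP.

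Finally, suppose that $\operatorname{err}(\Phi)\le1/3$. Then $\|\Phi e_{r_{\sigma^*}}\|\ge2/3$, while $\|\Phi e_{r_\sigma}\|\le1/3$ for every other $\sigma$. Such an extractor identifies the invariant coordinate. Obtaining one with probability $2/3$ would give a classifier with expected accuracy above $1/2$, which we have just ruled out. ∎
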